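\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\id}{\mathrm{id}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\begin{document}

\title{The critical weak observability inequality and Lyapunov stabilization by admissible feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear control system in a Hilbert space with a bounded control operator, exponential stabilizability is known to be equivalent to a weak observability inequality whose remainder has a coefficient $\alpha<1$. We determine what this inequality characterizes when $\alpha=1$. It holds for some equivalent Hilbert norm if and only if there is a static linear feedback, admissible but possibly unbounded, for which each operator of the closed-loop semigroup is similar to a contraction. In particular, the system can then be made Lyapunov stable. Bounded feedbacks suffice for eventually norm continuous semigroups, but not in general. The sum-of-squares version of the inequality is strictly stronger at $\alpha=1$: up to renorming, it characterizes the same closed-loop property achieved by a bounded feedback with finite control energy.
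\end{abstract}

\section{Introduction and main results}
Throughout, $X$ and $U$ are complex Hilbert spaces, $A$ is the generator of a $C_0$ semigroup $(S(t))_{t\geq0}$ on $X$, and $B\in L(U,X)$. Tr\'elat, Wang and Xu \cite{TWX} proved that the control system
\begin{equation}\label{sys}
\dot y(t)=Ay(t)+Bu(t)\qquad t\geq0
\end{equation}
is exponentially stabilizable by a bounded feedback if and only if there exist $\alpha\in(0,1)$, $T>0$ and $C>0$ such that
\begin{equation}\label{weak}
\|S(T)^*\psi\|\leq C\|B^*S(T-\cdot)^*\psi\|_{L^2(0,T;U)}+\alpha\|\psi\|\qquad\forall\psi\in X.
\end{equation}
They point out that the value $\alpha=1$ is critical, and do not treat it. Later work has extended the characterization to complete stabilizability and to unbounded control operators \cite{LWXY}, and has made the feedback explicit for groups \cite{MWY}, always for exponential decay. To our knowledge, the following question has not been considered: \emph{which feedback property does \eqref{weak} characterize when $\alpha=1$?}

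By duality, \eqref{weak} with $\alpha=1$ means that a control of size $C\|y_0\|$ can prevent the norm of the state from increasing between times $0$ and $T$. One therefore expects that a feedback can make the semigroup bounded. The argument for $\alpha<1$ does not give this. It relies on Riccati theory, and the trajectories obtained by iteration may now have an infinite quadratic cost. There are also two real obstructions, both exhibited in Section \ref{sec_ex}. A system whose trajectories can all be kept bounded in open loop need not admit a linear feedback that does the same. Moreover, a system may satisfy \eqref{weak} with $\alpha=1$ and be exponentially unstable under every bounded feedback.

We prove that the expectation is nevertheless correct, for every $C_0$ semigroup, if \emph{admissible} feedbacks are allowed. This leads to an exact characterization (Theorem \ref{thm_main}).

\subsection{Statement of the main results}
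We first fix some notation and terminology. The solution of \eqref{sys} starting from $y_0$ is $y(t;y_0,u)=S(t)y_0+L_tu$, where $L_tu=\int_0^tS(t-s)Bu(s)\,ds$. The Gramian is
$$
G_T=L_TL_T^*=\int_0^TS(t)BB^*S(t)^*\,dt,
$$
so that $\|B^*S(T-\cdot)^*\psi\|_{L^2(0,T;U)}=\|L_T^*\psi\|=\|G_T^{1/2}\psi\|$. Integrals of operators are taken in the strong sense, and adjoints always refer to the given scalar products. As in \cite{TWX}, $\mu_\alpha^T$ is the smallest $C\geq0$ for which \eqref{weak} holds, and $\mu_\alpha^T=+\infty$ if there is none.

\begin{itemize}
\item A feedback $K$ is \emph{bounded} if $K\in L(X,U)$. It is \emph{admissible} if $K\in L(D(A),U)$ and, for some $c>0$,
$$\int_0^1\|KS(t)x\|^2\,dt\leq c\|x\|^2\qquad\forall x\in D(A).$$
In that case, by \cite[Theorem 5.4.2]{TW}, the operator $A+BK$ with domain $D(A)$ generates a $C_0$ semigroup $S_K$, the operator $K$ is also admissible for $S_K$, and
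\begin{equation}\label{closed}
S_K(t)y_0=S(t)y_0+L_t\Psi_Ky_0\qquad\forall y_0\in X.
\end{equation}
Here $\Psi_K:X\to L^2_{\rm loc}([0,+\infty);U)$ is the continuous extension of the map $y_0\mapsto KS_K(\cdot)y_0$.

\item A $C_0$ semigroup $\Sigma$ is \emph{of contraction type} if, for some $T>0$, $\Sigma(T)$ is similar to a contraction, i.e., is a contraction for an equivalent Hilbert norm. This then holds for every $T>0$ (Lemma \ref{lem_pair}). Such a semigroup is bounded, that is, Lyapunov stable. In finite dimension the two notions coincide.
\end{itemize}

\paragraph{Characterization of the critical inequality.}

\begin{theorem}\label{thm_main}
The following two properties are equivalent:
\begin{itemize}
\item There is an admissible feedback $K$ such that $S_K$ is of contraction type.
\item For some $T>0$ (equivalently, for every $T>0$), there exist $C>0$ and an equivalent Hilbert norm $|\cdot|$ on $X$ such that
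\begin{equation}\label{crit}
|S(T)^*\psi|\leq C\|B^*S(T-\cdot)^*\psi\|_{L^2(0,T;U)}+|\psi|\qquad\forall\psi\in X.
\end{equation}
\end{itemize}
In particular, if $\mu_1^T<+\infty$ for some $T>0$, then $\sup_{t\geq0}\|S_K(t)\|<+\infty$ for some admissible feedback $K$.
\end{theorem}

\paragraph{Characterization of the critical inequality with squares.}
The inequality \eqref{weak} is often written with each term squared. For $\alpha<1$ this makes no difference, up to increasing $\alpha$ within $(0,1)$. At $\alpha=1$ the two versions characterize different properties.

\begin{theorem}\label{thm_sq}
The following two properties are equivalent:
\begin{itemize}
\item There is a bounded feedback $K$ such that $S_K$ is of contraction type and $\int_0^{+\infty}\|KS_K(t)y_0\|^2\,dt<+\infty$ for every $y_0\in X$.
\item For some $T>0$ (equivalently, for every $T>0$), there exist $C>0$ and an equivalent Hilbert norm $|\cdot|$ on $X$ such that
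\begin{equation}\label{critsq}
|S(T)^*\psi|^2\leq C\|B^*S(T-\cdot)^*\psi\|^2_{L^2(0,T;U)}+|\psi|^2\qquad\forall\psi\in X.
\end{equation}
\end{itemize}
\end{theorem}

\paragraph{Bounded feedbacks.}
In Theorem \ref{thm_main}, only high frequencies can force $K$ to be unbounded. Fix $\beta$ in the resolvent set of $A$ and set $J=(\beta\,\id-A)^{-1}$.

\begin{theorem}\label{thm_bdd}
Assume that there exist $\alpha\in(0,1)$, $\tau>0$ and $C>0$ such that
\begin{equation}\label{HF}
\|S(\tau)^*\psi\|\leq C\|G_\tau^{1/2}\psi\|+C\|J^*\psi\|+\alpha\|\psi\|\qquad\forall\psi\in X.
\end{equation}
Then Theorem \ref{thm_main} holds with ``bounded'' in place of ``admissible''. The assumption \eqref{HF} is satisfied whenever $S$ is eventually norm continuous, for instance analytic.
\end{theorem}

If the given norm is required to decrease along closed-loop trajectories, the best gain can be read off from the critical observability constant.

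\begin{theorem}\label{thm_gain}
With the convention $\min\emptyset=+\infty$, we have
\begin{align*}
\lim_{T\to0^+}\frac{\mu_1^T}{\sqrt T}
&=\min\big\{\|K\|\ \mid\ K\in L(X,U),\ \|S_K(t)\|\leq1\ \ \forall t\geq0\big\}\\
&=\min\big\{C\geq0\ \mid\ \Re\langle A^*\psi,\psi\rangle\leq C\|B^*\psi\|\|\psi\|\ \ \forall\psi\in D(A^*)\big\}.
\end{align*}
\end{theorem}

\paragraph{Consequences for decay.}

\begin{corollary}\label{cor_rate}
Let $\alpha>0$ and $T>0$ be such that $\mu_\alpha^T<+\infty$. Then there exist an admissible feedback $K$ and $M\geq1$ such that $\|S_K(t)\|\leq M\alpha^{t/T}$ for every $t\geq0$. If $S$ is eventually norm continuous, $K$ can be taken bounded.
\end{corollary}

\begin{corollary}\label{cor_strong}
Assume \eqref{crit}, and assume that $B^*S(t)^*\psi=0$ for all $t\geq0$ implies $\psi=0$. Then there is an admissible feedback $K$ such that $S_K(t)y_0\to0$ weakly as $t\to+\infty$, for every $y_0\in X$. If $A$ has a compact resolvent, the convergence is strong.
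\end{corollary}

We now comment on these statements and on related work.

\begin{remark}
The closed-loop class in Theorem \ref{thm_main} is dictated by the case $B=0$. It lies strictly between the class of semigroups similar to a contraction semigroup and that of bounded semigroups. Indeed, Chernoff's examples \cite{Chernoff} provide an exponentially stable semigroup, and a bounded semigroup with bounded generator, neither of which is similar to a contraction semigroup. The first is of contraction type. The second is not: otherwise, averaging over $[0,T]$ the square of a Hilbert norm contracted by $S(T)$ would give an equivalent Hilbert norm contracted by every $S(t)$.
\end{remark}

\begin{remark}[Attainment of the best rate]
By \cite{TWX}, the best decay rate $\omega^*$ of a stabilizable system is the infimum of $\frac{\ln\alpha}{T}$ over the couples with $\alpha\in(0,1)$ and $\mu_\alpha^T<+\infty$. Corollary \ref{cor_rate} says that each rate $\frac{\ln\alpha}{T}$ is achieved without loss. With bounded feedbacks this is false in general (Section \ref{sec_ex}).
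\end{remark}

\begin{remark}[Earlier results]
Ma, Wang and Yu \cite{MWY} construct a feedback from the squared inequality when $S$ is a group, using a weighted Gramian in the spirit of \cite{Komornik}. For groups, the construction needed in Theorem \ref{thm_sq} is essentially theirs, and we use a weighted Gramian as well. That construction gives a bounded feedback when $B$ is bounded, so it cannot yield Theorem \ref{thm_main}.

When $S$ is a contraction semigroup, so that $\mu_1^T=0$, Corollary \ref{cor_strong} is classical \cite{Benchimol}. Here $A$ may have infinitely many unstable eigenvalues. For systems with a Riesz basis of eigenvectors and a scalar control, it is known that unbounded feedbacks can move the spectrum further than bounded ones \cite{Sun,Rebarber}; admissible feedbacks also arise in Fredholm backstepping \cite{GHMXZ}. Theorem \ref{thm_main} requires no spectral or controllability assumption. For matrices, the first minimum in Theorem \ref{thm_gain} is studied in \cite{GS} by means of linear matrix inequalities.
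\end{remark}

\subsection{Two examples}\label{sec_ex}
\paragraph{Bounded feedbacks do not suffice.}
On the circle $\mathbb R/2\pi\mathbb Z$, consider the weakly antidamped transport equation
$$
10\,(1-\partial_x^2)(y_t-y_x)=y+2\pi u(t)\delta_0 .
$$
In Fourier coefficients, $X=\ell^2(\mathbb Z)$, $U=\mathbb C$ and
\begin{equation}\label{ex1}
\dot y_k=\lambda_ky_k+a_ku,\qquad\lambda_k=ik+a_k,\qquad a_k=\frac1{10(1+k^2)} .
\end{equation}
The control operator is bounded. We establish two facts.

\begin{itemize}
\item \emph{We have $\mu_1^{2\pi}<+\infty$.} Set $c=(a_k\psi_k)_{k\in\mathbb Z}$. Then
$$\|S(2\pi)^*\psi\|\leq\|\psi\|+2\pi e^{\pi/5}\|c\|.$$
On the other hand, $B^*S(t)^*\psi=\sum_{n\geq0}\frac{t^n}{n!}\sum_ka_k^nc_ke^{-ikt}$. We apply Parseval's identity for each $n$ and isolate the term $n=0$. This gives
$$\|G_{2\pi}^{1/2}\psi\|\geq\sqrt{2\pi}\,(2-e^{\pi/5})\|c\|,$$
and $e^{\pi/5}<2$.

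\item \emph{For every bounded $K$, the operator $A+BK$ has infinitely many eigenvalues with positive real part.} Write $Ky=\sum_jK_jy_j$ with $(K_j)\in\ell^2$, and set
$$
g_k(\lambda)=\sum_{j\neq k}\frac{K_ja_j}{\lambda-\lambda_j},\qquad f_k(\lambda)=(\lambda-\lambda_k)(1-g_k(\lambda))-K_ka_k .
$$
On the disk $|\lambda-\lambda_k|\leq a_k/2$, which lies in the open right half-plane, we have $|g_k|\leq\sum_{j\neq k}2|K_j|a_j/|k-j|$. This bound tends to $0$ as $|k|\to\infty$, and so does $K_k$. For $|k|$ large, Rouch\'e's theorem therefore gives a zero $\lambda$ of $f_k$ in the disk. If $K_k\neq0$, then $\lambda\neq\lambda_k$ and $K(\lambda\,\id-A)^{-1}B=1$, so $\lambda$ is an eigenvalue of $A+BK$. If $K_k=0$, then $\lambda_k$ itself is an eigenvalue.
\end{itemize}

Since $G_{2\pi}$ is injective and $A$ has a compact resolvent, Corollary \ref{cor_strong} applies. Thus \eqref{ex1} is strongly stabilizable by an admissible feedback, although every bounded feedback leaves exponentially growing solutions. By Theorem \ref{thm_sq}, the inequality \eqref{critsq} fails for every $T$ and every equivalent Hilbert norm. Replacing $A$ with $A-\id$ gives a stabilizable system whose best rate $\omega^*=-1$ is attained by an admissible feedback and by no bounded one.

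\paragraph{Open-loop boundedness does not suffice.}
Let $X=\bigoplus_{n\geq1}\mathbb C^n$, $U=\ell^2$ and
$$
\dot y_{n,k}=4^{-n}\big((1+i2^k)y_{n,k}+u_n\big),\qquad1\leq k\leq n .
$$
Here $A$ and $B$ are compact, so every admissible feedback is bounded. In the $n$th block we use the time $s=4^{-n}t$.

\begin{itemize}
\item \emph{There is $C>0$ such that every $y_0$ admits a control with $\|y(t)\|+\|u(t)\|\leq C\|y_0\|$ for all $t\geq0$ and $y(t)\to0$.} By a theorem of Banach on lacunary series \cite[Chapter XII, \S7]{Zygmund}, every $c\in\ell^2$ can be written as $c_k=\hat f(2^k)$, with $f$ continuous and $2\pi$-periodic and $\|f\|_\infty\leq C_0\|c\|$, where $C_0$ is absolute. Let $f_n$ correspond to $(y_{n,k}(0))_k$. Take $u_n=-e^sf_n(s)/2\pi$ for $s\leq2\pi$, and $u_n=0$ afterwards. The $n$th block then vanishes for $s\geq2\pi$. Before that, Bessel's inequality bounds it by an absolute constant times its initial norm. It remains to sum over $n$.

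\item \emph{No feedback $K\in L(X,U)$ makes the semigroup bounded.} Suppose that $\|S_K(t)\|\leq M$ for all $t$, and fix $n$. Let $(e_{n,k})$ be the canonical basis and let $w_k(s)$ be the $n$th component of $KS_K(4^ns)e_{n,k}$. Then $\sum_k|w_k(s)|^2\leq M^2\|K\|^2$. The $(n,k)$ coordinate of $S_K(t)e_{n,k}$ is bounded, which forces $\int_0^{\infty}e^{-(1+i2^k)s}w_k(s)\,ds=-1$. Hence $\int_0^\infty e^{-s}|w_k(s)|^2ds\geq1$. Summing over $k$ gives $n\leq M^2\|K\|^2$, which is false for large $n$.
\end{itemize}

\subsection{Further comments and open problems}
\paragraph{Unbounded control operators.}
We do not know whether Theorem \ref{thm_main} extends to admissible unbounded control operators, with the notion of closed loop used in \cite{LWXY}. Our proof applies two feedbacks in succession, and it uses the boundedness of $B$ to treat the first closed loop as a new control system.

\paragraph{Bounded feedbacks in general.}
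Lemmas \ref{lem_pair} and \ref{lem_bdd} show that a bounded feedback yields a semigroup of contraction type exactly when $A$ has a Lyapunov pair, in the sense of Section \ref{sec_pairs}, satisfying \eqref{Hlin}. It would be interesting to express this condition as an observability inequality on a fixed time interval, without assuming \eqref{HF}.

\section{Proofs}
Sections \ref{sec_lin} and \ref{sec_pairs} contain the tools, and Section \ref{sec_sq} treats the squared inequality. In Section \ref{sec_main}, which is the core of the paper, we construct an admissible feedback that reduces \eqref{crit} to the squared case.

\subsection{From a scalar inequality to a linear operator}\label{sec_lin}
We do not claim novelty for the next lemma. It is a one-sided variant of the decomposition theorem for bilinear forms of Pisier and Shlyakhtenko \cite{PS} and Q.~Xu (see \cite[Theorem 1.2]{ElMursi}), and is closely related to the operator Fej\'er--Riesz theorem \cite{RR}. The choice of basis in the proof is borrowed from Fuchs and Caves \cite{FC}.

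\begin{lemma}\label{lem_lin}
Let $E$ be a vector space, let $M:E\to Y_1$ and $N:E\to Y_2$ be linear maps into Hilbert spaces, and let $h$ be a Hermitian quadratic form on $E$. If $C\geq0$ and $h(e)\leq C\|Me\|\|Ne\|$ for all $e\in E$, then there is $W\in L(Y_2,Y_1)$ with $\|W\|\leq C$ such that
$$h(e)+\Re\langle WNe,Me\rangle\leq0\qquad\forall e\in E.$$
\end{lemma}

\begin{proof}
We may assume that $C=1$. The closed unit ball $\mathcal B$ of $L(Y_2,Y_1)$ is compact for the weak operator topology, and the functions $f_e(W)=\Re\langle WNe,Me\rangle-h(e)$ are affine and continuous on it. Up to changing the sign of $W$, we must find a point of $\mathcal B$ at which all the $f_e$ are nonnegative.

Suppose there is none. By compactness, there are $e_1,\dots,e_n$ such that the compact convex set $\{(f_{e_i}(W))_i\mid W\in\mathcal B\}$ does not meet $[0,+\infty)^n$. Separating these sets gives weights $p_i\geq0$ with $\max_{\mathcal B}\sum_ip_if_{e_i}<0$. Replacing $e_i$ with $\sqrt{p_i}\,e_i$, we get
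\begin{equation}\label{sep}
\max_{W\in\mathcal B}\sum_{i=1}^nf_{e_i}(W)<0 .
\end{equation}
Let $j:\mathbb C^n\to E$ be the linear map sending the canonical basis to $(e_i)$. The sum in \eqref{sep} is the trace of a Hermitian form, so it equals $\sum_if_{j\xi_i}(W)$ for every orthonormal basis $(\xi_i)$ of $\mathbb C^n$.

For $\varepsilon>0$, define $M_\varepsilon\xi=(Mj\xi,\varepsilon\xi)\in Y_1\times\mathbb C^n$ and $N_\varepsilon\xi=(Nj\xi,\varepsilon\xi)\in Y_2\times\mathbb C^n$. The matrices
$$a=M_\varepsilon^*M_\varepsilon,\qquad b=N_\varepsilon^*N_\varepsilon,\qquad g=b^{-1/2}(b^{1/2}ab^{1/2})^{1/2}b^{-1/2}$$
are positive definite, and $gbg=a$. Thus $\|N_\varepsilon g\xi\|=\|M_\varepsilon\xi\|$ for all $\xi$, and there is a contraction $W_\varepsilon$ with $W_\varepsilon N_\varepsilon g=M_\varepsilon$. For an orthonormal basis $(\xi_i)$ of eigenvectors of $g$, we obtain
$$\langle W_\varepsilon N_\varepsilon\xi_i,M_\varepsilon\xi_i\rangle=\|M_\varepsilon\xi_i\|\|N_\varepsilon\xi_i\|\geq h(j\xi_i).$$
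The block $W\in\mathcal B$ of $W_\varepsilon$ that maps $Y_2$ to $Y_1$ therefore satisfies
$$\sum_if_{j\xi_i}(W)\geq-n\varepsilon\,(\|Mj\|+\|Nj\|+\varepsilon).$$
This contradicts \eqref{sep} for small $\varepsilon$.
\end{proof}

\begin{remark}
If $\mu_\alpha^T<+\infty$, apply Lemma \ref{lem_lin} to the form
$$h(x,\psi)=\Re\langle S(T)x,\psi\rangle-\tfrac\alpha2(\|x\|^2+\|\psi\|^2)\leq\mu_\alpha^T\|L_T^*\psi\|\|x\|.$$
We get $W$ with $\|W\|\leq\mu_\alpha^T$ and $\|S(T)+L_TW\|\leq\alpha$. This also follows from the decomposition theorem just quoted. Thus the optimal cost $\mu_\alpha^T$ is attained by a linear law, although the minimal norm controls of \cite{TWX} are in general nonlinear in $y_0$. Such a law is a sampled feedback, and it will not be used below.
\end{remark}

\subsection{Lyapunov pairs}\label{sec_pairs}
We call \emph{Lyapunov pair} for a generator $A$ a couple $(P,H)$ of bounded selfadjoint operators such that $P\geq0$ and
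\begin{gather}
2\Re\langle A^*\psi,P\psi\rangle=\langle H\psi,\psi\rangle\qquad\forall\psi\in D(A^*),\label{L1}\\
H\leq\gamma P-\delta\,\id\qquad\text{for some }\gamma,\delta>0.\label{L2}
\end{gather}
The operator $P$ need not be invertible; \eqref{L2} serves as a substitute.

\begin{lemma}\label{lem_pair}
Let $A$ generate the $C_0$ semigroup $S$.
\begin{itemize}
\item[(a)] For every $T>0$, the operators $P_T=\int_0^TS(t)S(t)^*dt$ and $H_T=S(T)S(T)^*-\id$ form a Lyapunov pair for $A$.
\item[(b)] Let $(P,H)$ be a Lyapunov pair for $A$ and let $D,\Theta\in L(X)$, with $\Theta$ invertible. Then $(P,H+DP+PD^*)$ is a Lyapunov pair for $A+D$, and $(\Theta P\Theta^*,\Theta H\Theta^*)$ is one for $\Theta A\Theta^{-1}$.
\item[(c)] For every Lyapunov pair $(P,H)$ and every $t>0$, there is $c_t>0$ such that $S(t)S(t)^*\leq c_tP$.
\item[(d)] $S$ is of contraction type if and only if $A$ has a Lyapunov pair with $H\leq0$. In that case $S(t)$ is similar to a contraction for every $t>0$.
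\end{itemize}
\end{lemma}

\begin{proof}
With $M_t=\sup_{0\leq s\leq t}\|S(s)\|$, the semigroup law gives
\begin{equation}\label{avg}
t\,\|S(t)^*\psi\|^2\leq M_t^2\int_0^t\|S(s)^*\psi\|^2ds.
\end{equation}

(a) Integrating $\frac d{dt}\|S(t)^*\psi\|^2$ over $[0,T]$ gives \eqref{L1}, and \eqref{avg} gives \eqref{L2}.

(b) The identities \eqref{L1} are immediate. For \eqref{L2}, use in the first case that
$$2\Re\langle DP\psi,\psi\rangle\leq\tfrac\delta2\|\psi\|^2+\tfrac2\delta\|D\|^2\|P\|\langle P\psi,\psi\rangle,$$
and in the second case that $\Theta\Theta^*$ is bounded below.

(c) For $\psi\in D(A^*)$, the derivative of $e^{-\gamma s}\|P^{1/2}S(s)^*\psi\|^2$ is at most $-\delta e^{-\gamma s}\|S(s)^*\psi\|^2$. Integrate over $[0,t]$, then use \eqref{avg} and density.

(d) If $\Theta S(T)\Theta^{-1}$ is a contraction, the pair given by (a) for $\Theta A\Theta^{-1}$ has $H\leq0$, and (b) transports it to $A$. Conversely, if $H\leq0$, then $\|P^{1/2}S(t)^*\psi\|\leq\|P^{1/2}\psi\|$. Together with (c), this gives $P^{1/2}S(t)^*=VP^{1/2}$ and $S(t)^*=DP^{1/2}$, with $V$ a contraction and $D$ bounded. By Lemma \ref{lem_sim}(a) in the appendix, $S(t)^*$ is similar to a contraction, and hence so is $S(t)$.
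\end{proof}

We write $L_\tau^K$ and $G_\tau^K$ for the input map and the Gramian of $(A+BK,B)$.

\begin{lemma}\label{lem_gram}
If $K$ is admissible and $\tau>0$, then $G_\tau\leq c\,G_\tau^K$ for some $c>0$.
\end{lemma}

\begin{proof}
Apply \eqref{closed} to the system $(A+BK,B)$ and the feedback $-K$, and take adjoints. We get $\|S(t)^*\psi-S_K(t)^*\psi\|\leq c'\|(G^K_\tau)^{1/2}\psi\|$ for $0\leq t\leq\tau$. It remains to apply $B^*$ and take norms in $L^2(0,\tau;U)$.
\end{proof}

\subsection{The squared inequality: proof of Theorem \ref{thm_sq}}\label{sec_sq}

\begin{proposition}\label{prop_sq}
Assume that $A$ has a Lyapunov pair $(P,H)$ with $H\leq c\,G_\tau$ for some $c,\tau>0$. Then there is a bounded feedback $K$ such that $S_K$ is of contraction type and $KS_K(\cdot)y_0\in L^2(0,+\infty;U)$ for every $y_0\in X$.
\end{proposition}

\begin{proof}
We first construct a feedback for the control operator $B_1=S(\tau)B$. Set $\rho=c\tau$ and
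$$R=c\,G_\tau-H\geq0,\qquad P_1=P+c\int_0^\tau s\,S(s)BB^*S(s)^*ds,\qquad H_1=\rho B_1B_1^*-R.$$
For $\psi\in D(A^*)$, we have $\int_0^\tau s\frac d{ds}\|B^*S(s)^*\psi\|^2ds=\tau\|B_1^*\psi\|^2-\langle G_\tau\psi,\psi\rangle$. Hence $(P_1,H_1)$ satisfies \eqref{L1}. By Lemma \ref{lem_pair}(c), $\rho B_1B_1^*\leq mP$ for some $m>0$. Thus $H_1\leq H+mP$, and $(P_1,H_1)$ is a Lyapunov pair for $A$.

Since $\gamma P+R\geq\delta\,\id$, the operator $N=P_1+R/m$ is positive and invertible. Define $K_1=-\rho B_1^*N^{-1}$, so that
$$K_1P_1+\rho B_1^*=\frac\rho mB_1^*N^{-1}R.$$
Both $\sqrt\rho\,B_1^*N^{-1/2}$ and $N^{-1/2}R^{1/2}$ have norm at most $\sqrt m$. Therefore $\|K_1P_1\psi+\rho B_1^*\psi\|^2\leq\rho\langle R\psi,\psi\rangle$. Expanding the square gives
\begin{equation}\label{ric}
H_1+B_1K_1P_1+P_1K_1^*B_1^*\leq-\rho^{-1}P_1K_1^*K_1P_1 .
\end{equation}
By Lemma \ref{lem_pair}(b) and (d), the semigroup $\Sigma$ generated by $A+B_1K_1$ is of contraction type.

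Given $g\in C^1([0,t];U)$, let $\psi$ be the classical solution of $\dot\psi=(A+B_1K_1)^*\psi+K_1^*g$ with $\psi(0)=0$. By \eqref{ric},
$$\frac d{ds}\langle P_1\psi,\psi\rangle\leq-\rho^{-1}\|K_1P_1\psi\|^2+2\Re\langle g,K_1P_1\psi\rangle\leq\rho\|g\|^2.$$
Lemma \ref{lem_pair}(c) then gives $\|\Sigma(1)^*\psi(t)\|^2\leq c_1\rho\|g\|_{L^2(0,t;U)}^2$. By duality, and letting $t\to+\infty$,
\begin{equation}\label{energy}
\int_1^{+\infty}\|K_1\Sigma(s)x\|^2ds\leq c_1\rho\|x\|^2\qquad\forall x\in X.
\end{equation}

We now return to $B$ and set $K=K_1S(\tau)$. Applying $S(\tau)$ to \eqref{closed}, we see that $S(\tau)S_K(t)y_0$ solves the integral equation that defines $\Sigma(t)S(\tau)y_0$. Hence $S(\tau)S_K(t)=\Sigma(t)S(\tau)$. In particular $KS_K(t)=K_1\Sigma(t)S(\tau)$, so the control has finite energy by \eqref{energy}. Moreover,
$$S_K(\tau)=\Big(\id+\int_0^\tau S(\tau-s)BK_1\Sigma(s)\,ds\Big)S(\tau).$$
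Lemma \ref{lem_sim}(a), with $Q=S(\tau)$ and $V=\Sigma(\tau)$, shows that $S_K(\tau)$ is similar to a contraction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sq}]
Assume \eqref{critsq} for some $T$. Write $|\psi|=\|E\psi\|$ with $E$ selfadjoint and invertible. Replacing $(A,B)$ with the similar system $(E^{-1}AE,E^{-1}B)$, we may assume that $|\cdot|=\|\cdot\|$. Then \eqref{critsq} reads $H_T\leq CG_T$, and Proposition \ref{prop_sq} applies.

Conversely, let $K$ be as in the first item and let $T>0$. By \eqref{closed},
\begin{equation}\label{dual}
\langle x,S(T)^*\psi\rangle=\langle S_K(T)x,\psi\rangle-\langle\Psi_Kx,L_T^*\psi\rangle_{L^2(0,T;U)}.
\end{equation}
Let $\|\cdot\|_1$ be an equivalent Hilbert norm for which $S_K(T)$ is a contraction. By the closed graph theorem, $\|x\|_2^2=\|x\|_1^2+\|\Psi_Kx\|^2_{L^2(0,+\infty;U)}$ defines another equivalent Hilbert norm. It satisfies
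$$\|S_K(T)x\|_2^2+\|\Psi_Kx\|_{L^2(0,T;U)}^2\leq\|x\|_2^2.$$
By \eqref{dual} and the Cauchy--Schwarz inequality, \eqref{critsq} holds with $C=1$ for the dual norm $|\psi|=\sup_{\|x\|_2\leq1}|\langle x,\psi\rangle|$.
\end{proof}

\subsection{The critical inequality: proof of Theorem \ref{thm_main}}\label{sec_main}
If $K$ is admissible and $S_K(T)$ is a contraction for an equivalent Hilbert norm $\|\cdot\|_1$, then \eqref{dual} still holds and gives \eqref{crit} for the dual norm of $\|\cdot\|_1$. By Lemma \ref{lem_pair}(d), this applies to every $T>0$.

Conversely, assume \eqref{crit} for some $T$. As above, we may assume that $|\cdot|=\|\cdot\|$. Throughout this subsection, we set
$$P=P_T,\qquad H=H_T,\qquad G=G_{2T}.$$
We first find a bounded perturbation of $A$ of the form $L_TF$ that satisfies a squared inequality. This perturbation is not a feedback. However, $F$ can be chosen small on the reachable states, and this will make $A+L_TF$ similar to $A+BK_0$ for an admissible $K_0$.

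\subsubsection{A perturbation that is small on reachable states}

\begin{lemma}\label{lem_F}
For every $\varepsilon>0$, there exist $F\in L(X,L^2(0,T;U))$ and $c>0$ such that
$$\|FG^{1/2}\|\leq\varepsilon\qquad\text{and}\qquad H+L_TFP+PF^*L_T^*\leq c\,G.$$
\end{lemma}

\begin{proof}
By \eqref{crit}, with $C_1=C(1+\|S(T)\|)$,
\begin{equation}\label{Hcrit}
\langle H\psi,\psi\rangle=\|S(T)^*\psi\|^2-\|\psi\|^2\leq C_1\|L_T^*\psi\|\|\psi\|.
\end{equation}
Let $\gamma,\delta$ be as in \eqref{L2}. Set $C_2=C_1\gamma/\delta$ and $\eta=\varepsilon/C_2$, and let $\Pi$ be the spectral projection of $G$ on $[0,\eta^2]$. Choose $c>0$ so large that $\eta^{-1}\|P\|\sqrt{\|H\|/c}\leq\delta/(2\gamma)$.

Let $\psi$ be a unit vector with $\langle(H-cG)\psi,\psi\rangle>0$. Then $\langle P\psi,\psi\rangle\geq\delta/\gamma$ by \eqref{L2}. Moreover, $\eta^2\|\psi-\Pi\psi\|^2\leq\langle G\psi,\psi\rangle\leq\|H\|/c$. Hence
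$$\|\Pi P\psi\|\geq|\langle P\psi,\Pi\psi\rangle|\geq\frac\delta\gamma-\|P\|\|\psi-\Pi\psi\|\geq\frac\delta{2\gamma}.$$
With \eqref{Hcrit} and homogeneity, this gives
$$\langle(H-cG)\psi,\psi\rangle\leq2C_2\|L_T^*\psi\|\|\Pi P\psi\|\qquad\forall\psi\in X,$$
the inequality being trivial when its left-hand side is nonpositive. Lemma \ref{lem_lin} provides $W$ with $\|W\|\leq C_2$ and
$$\langle(H-cG)\psi,\psi\rangle+2\Re\langle W\Pi P\psi,L_T^*\psi\rangle\leq0\qquad\forall\psi\in X.$$
Take $F=W\Pi$. Then $\|FG^{1/2}\|\leq C_2\eta=\varepsilon$.
\end{proof}

\subsubsection{Turning the perturbation into a feedback}
The change of variable below is modelled on Artstein's reduction of input delays \cite{Artstein}. Here we need it to be an isomorphism of $X$ itself, so that the resulting feedback has no memory.

\begin{lemma}\label{lem_conj}
Let $F\in L(X,L^2(0,T;U))$ satisfy $\|FG^{1/2}\|\leq\varepsilon$, where $\varepsilon T<\ln2$. Then there exist $\Gamma\in L(X,L^2(0,T;U))$ and an admissible feedback $K_0$ such that $\Theta=\id+L_T\Gamma$ is invertible and
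$$\Theta(A+L_TF)\Theta^{-1}=A+BK_0.$$
\end{lemma}

\begin{proof}
By translation and extension by zero, we identify $L^2(0,T;U)$ with $L^2(-T,0;U)\subset L^2(\mathbb R;U)$. Then $L_Tv=\int_{-T}^0S(-s)Bv(s)\,ds$. Write $\theta_rv=v(\cdot-r)$. The semigroup $Z$ generated by $A+L_TF$ satisfies
\begin{equation}\label{Z}
Z(t)x=S(t)x+\int_0^tS(t-r)L_TFZ(r)x\,dr.
\end{equation}

\emph{Step 1: the change of variable.} For $x\in X$, define
$$v_x=\int_0^{+\infty}\theta_rFZ(r)x\,dr.$$
The integrand is continuous with values in $L^2(\mathbb R;U)$, and its value at $r$ is supported in $[r-T,r]$. Hence $v_x$ is a well defined element of $L^2_{\rm loc}(\mathbb R;U)$. It vanishes on $(-\infty,-T)$, and for $t\geq0$ it satisfies
\begin{gather}
\|v_x\|_{L^2(-T,t;U)}\leq\int_0^{t+T}\|FZ(r)x\|\,dr,\label{vbound}\\
v_x=\int_0^t\theta_rFZ(r)x\,dr+\theta_tv_{Z(t)x}.\label{vsplit}
\end{gather}
Let $\Gamma x$ be the restriction of $v_x$ to $(-T,0)$, and let $\Theta=\id+L_T\Gamma$. Applying the map $v\mapsto\int_{-T}^tS(t-s)Bv(s)\,ds$ to \eqref{vsplit}, we obtain
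$$S(t)L_T\Gamma x+\int_0^tS(t-s)Bv_x(s)\,ds=\int_0^tS(t-r)L_TFZ(r)x\,dr+L_T\Gamma Z(t)x.$$
By \eqref{Z}, this means that
\begin{equation}\label{traj}
\Theta Z(t)x=S(t)\Theta x+\int_0^tS(t-s)Bv_x(s)\,ds.
\end{equation}
The integral in \eqref{vsplit} vanishes on $(t,+\infty)$, so we also have
\begin{equation}\label{shift}
v_x(t+s)=v_{Z(t)x}(s)\qquad\text{for a.e. }s>0.
\end{equation}

\emph{Step 2: $\Theta$ is invertible.} For $0\leq r\leq T$, we have $S(r)G_TS(r)^*=G_{T+r}-G_r\leq G$, and thus $\|FS(r)L_T\|\leq\varepsilon$. Given $v\in L^2(-T,0;U)$, set $\varphi(r)=\|FZ(r)L_Tv\|$. By \eqref{Z},
$$\varphi(r)\leq\varepsilon\|v\|+\varepsilon\int_0^r\varphi(s)\,ds\qquad\text{for }0\leq r\leq T.$$
Gronwall's lemma gives $\varphi(r)\leq\varepsilon e^{\varepsilon r}\|v\|$. Then \eqref{vbound} with $t=0$ yields $\|\Gamma L_T\|\leq e^{\varepsilon T}-1<1$. Hence $\Theta$ is invertible, with inverse $\id-L_T(\id+\Gamma L_T)^{-1}\Gamma$.

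\emph{Step 3: the feedback.} Let $\Sigma(t)=\Theta Z(t)\Theta^{-1}$, with generator $A_1=\Theta(A+L_TF)\Theta^{-1}$. Let $\Psi y_0$ be the restriction of $v_{\Theta^{-1}y_0}$ to $(0,+\infty)$. By \eqref{vbound} and \eqref{shift}, the linear map $\Psi:X\to L^2_{\rm loc}([0,+\infty);U)$ is continuous and satisfies $(\Psi y_0)(t+\cdot)=\Psi\Sigma(t)y_0$. By the representation theorem of \cite{Weiss}, any such map is given on $D(A_1)$ by $\Psi y_0=K_0\Sigma(\cdot)y_0$, for some $K_0\in L(D(A_1),U)$. In particular $K_0$ is admissible for $\Sigma$.

For $y_0\in D(A_1)$, the identity \eqref{traj} now reads
$$\Sigma(t)y_0=S(t)y_0+\int_0^tS(t-s)BK_0\Sigma(s)y_0\,ds,$$
with a continuous integrand. Differentiating at $t=0$ shows that $y_0\in D(A)$ and $Ay_0=(A_1-BK_0)y_0$. By \cite[Theorem 5.4.2]{TW}, the operator $A_1-BK_0$ with domain $D(A_1)$ generates a semigroup for which $K_0$ is admissible. A generator has no proper extension that is a generator, so $A=A_1-BK_0$. The lemma follows.
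\end{proof}

\subsubsection{Conclusion}
Take $F$ from Lemma \ref{lem_F} with $\varepsilon=1/(2T)$, and then $\Gamma$, $\Theta$ and $K_0$ from Lemma \ref{lem_conj}. By Lemma \ref{lem_pair}(b), the operator $A+BK_0$ has a Lyapunov pair $(\tilde P,\tilde H)$ with $\tilde H\leq c\,\Theta G\Theta^*$. Since $\Theta^*=\id+\Gamma^*L_T^*$ and $\|L_T^*\psi\|\leq\|G^{1/2}\psi\|$, we have
$$\|G^{1/2}\Theta^*\psi\|\leq\big(1+\|G^{1/2}\|\|\Gamma\|\big)\|G^{1/2}\psi\|.$$
By Lemma \ref{lem_gram}, it follows that $\tilde H\leq c'G_{2T}^{K_0}$ for some $c'>0$. Proposition \ref{prop_sq}, applied to the system $(A+BK_0,B)$, gives a bounded $K'$ such that $A+B(K_0+K')$ generates a semigroup of contraction type. The feedback $K=K_0+K'$ is admissible, and Theorem \ref{thm_main} is proved.\qed

\subsection{Bounded feedbacks: proofs of Theorems \ref{thm_bdd} and \ref{thm_gain}}

\begin{lemma}\label{lem_bdd}
Assume that $A$ has a Lyapunov pair $(P,H)$ such that, for some $C\geq0$,
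\begin{equation}\label{Hlin}
\langle H\psi,\psi\rangle\leq C\|B^*\psi\|\|\psi\|\qquad\forall\psi\in X.
\end{equation}
Then $H+BKP+PK^*B^*\leq-\varepsilon BB^*$ for some $K\in L(X,U)$ and some $\varepsilon>0$. In particular, $S_K$ is of contraction type.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $\varepsilon\|B\|^2\leq\delta/2$, and set $h(\psi)=\langle H\psi,\psi\rangle+\varepsilon\|B^*\psi\|^2$. If $h(\psi)>0$, then \eqref{L2} gives $\|\psi\|\leq\frac{2\gamma}\delta\|P\psi\|$. By \eqref{Hlin}, there is therefore $C'$ such that $h(\psi)\leq C'\|B^*\psi\|\|P\psi\|$ for all $\psi$. We conclude with Lemma \ref{lem_lin} and Lemma \ref{lem_pair}(b) and (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_bdd}]
Assume \eqref{crit} and \eqref{HF}. We have $\|(S(t)-\id)J\|\leq ct$ for $0\leq t\leq\tau$. Averaging over $(0,h)$, with $h\leq\tau$, gives
$$\|J^*\psi\|\leq h^{-1/2}\|J^*S(\cdot)^*\psi\|_{L^2(0,\tau;X)}+ch\|\psi\|.$$
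For small $h$, the inequality \eqref{HF} thus implies \eqref{weak}, with a coefficient less than $1$, for the control operator $(u,x)\mapsto Bu+Jx$. By \cite{TWX}, there are $K_0\in L(X,U)$ and $D_0\in L(X)$ such that $A_0=A+BK_0+JD_0$ generates an exponentially stable semigroup.

By Theorem \ref{thm_main}, there is an admissible $K_1$ such that $A_1=A+BK_1$ generates a semigroup of contraction type. Let $J_1$ be a resolvent of $A_1$. Since $D(A_1)=D(A)$, the operator $K_1J_1$ is bounded, and $JD_0=J_1D_1$ for some $D_1\in L(X)$. On $X\times X$, define
$$\mathcal A=\begin{pmatrix}A_0&0\\-D_1&A_1\end{pmatrix},\qquad\pi(x,z)=x+J_1z,\qquad\kappa(x,z)=K_0x+K_1J_1z.$$
By Lemma \ref{lem_sim}(b), applied at a large time, the semigroup generated by $\mathcal A$ is of contraction type. Let $(\mathcal P,\mathcal H)$ be a Lyapunov pair for $\mathcal A$ with $\mathcal H\leq0$.

A direct computation gives $\pi\mathcal A=A\pi+B\kappa$ on $D(A)\times D(A)$. Hence $\pi^*$ maps $D(A^*)$ into $D(\mathcal A^*)$, and $\mathcal A^*\pi^*=\pi^*A^*+\kappa^*B^*$ on $D(A^*)$. It follows that $P=\pi\mathcal P\pi^*$ satisfies \eqref{L1}, with $H$ defined by
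$$\langle H\psi,\psi\rangle=\langle\mathcal H\pi^*\psi,\pi^*\psi\rangle-2\Re\langle B^*\psi,\kappa\mathcal P\pi^*\psi\rangle.$$
We have $\|\pi^*\psi\|\geq\|\psi\|$ and $\|\mathcal P\pi^*\psi\|^2\leq\|\mathcal P\|\langle P\psi,\psi\rangle$. By Young's inequality, \eqref{L2} for $(\mathcal P,\mathcal H)$ therefore implies \eqref{L2} for $(P,H)$. Since $\mathcal H\leq0$, the inequality \eqref{Hlin} holds, and Lemma \ref{lem_bdd} gives the required bounded feedback.

Finally, suppose that $S$ is norm continuous on $[\tau,+\infty)$, with $\tau>0$. For small $h$, the operator $\frac1h\int_0^hS(\tau+s)\,ds$ is within distance $\frac12$ of $S(\tau)$. It is of the form $JD$ with $D$ bounded, so \eqref{HF} holds with $\alpha=\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_gain}]
Let $C_*$ be the last quantity in the statement. If $K$ is bounded and $S_K$ is a contraction semigroup, then \eqref{dual} gives $\mu_1^T\leq\|K\|\sqrt T$ for all $T>0$. Next, when $\mu_1^T<+\infty$,
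$$\|S(T)^*\psi\|^2-\|\psi\|^2\leq\mu_1^T\|G_T^{1/2}\psi\|\big(\|S(T)^*\psi\|+\|\psi\|\big).$$
For $\psi\in D(A^*)$, divide by $2T$ and let $T\to0$. This shows that $C_*\leq\liminf_{T\to0^+}\mu_1^T/\sqrt T$. Finally, if $C_*<+\infty$, Lemma \ref{lem_lin} on $E=D(A^*)$ gives $K$ with $\|K\|\leq C_*$ such that $(A+BK)^*$ is dissipative. This operator is a generator, so $S_K$ is a contraction semigroup. Together, these three facts prove the theorem.
\end{proof}

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary \ref{cor_rate}]
The system $(A-\frac{\ln\alpha}T\id,B)$ satisfies \eqref{weak} with coefficient $1$. Apply Theorem \ref{thm_main} or Theorem \ref{thm_bdd} to it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_strong}]
By Theorem \ref{thm_main} and Lemma \ref{lem_pair}(d), there is an admissible $K_1$ such that $A+BK_1$ has a Lyapunov pair with $H\leq0$. Applying Lemma \ref{lem_bdd} to $(A+BK_1,B)$, we obtain an admissible $K$ such that $S_K$ is bounded and
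$$\varepsilon\int_0^{+\infty}\|B^*S_K(t)^*\psi\|^2dt\leq\langle P\psi,\psi\rangle\qquad\forall\psi\in X.$$
For $x=L_\tau^Ku$, it follows that
$$|\langle S_K(t)x,\psi\rangle|\leq\|u\|\,\|B^*S_K(\cdot)^*\psi\|_{L^2(t,t+\tau;U)}\longrightarrow0\qquad\text{as }t\to+\infty.$$
A vector orthogonal to all such $x$, for all $\tau>0$, lies in $\bigcap_\tau\ker G_\tau$ by Lemma \ref{lem_gram}, and so it is zero by assumption. These $x$ thus span a dense subspace, and weak convergence follows for every $y_0$.

If $A$ has a compact resolvent, then any resolvent $J_K$ of $A+BK$ is compact too. Hence $S_K(t)J_Kx=J_KS_K(t)x\to0$ strongly, and we conclude by density of the range of $J_K$.
\end{proof}

\appendix
\section{Appendix: two criteria for similarity to a contraction}
The following facts are in the spirit of Holbrook's similarity theorem \cite{Holbrook} (see also \cite{Badea}). We include direct proofs.

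\begin{lemma}\label{lem_sim}
Let $Y$ be a Hilbert space, let $V\in L(Y)$ be similar to a contraction, and let $R\in L(X)$.
\begin{itemize}
\item[(a)] If $R=DQ$ and $QR=VQ$ for some $Q\in L(X,Y)$ and $D\in L(Y,X)$, then $R$ is similar to a contraction.
\item[(b)] If $\|R\|<1$ and $D\in L(X,Y)$, then the operator $(x,z)\mapsto(Rx,Dx+Vz)$ on $X\times Y$ is similar to a contraction.
\end{itemize}
\end{lemma}

\begin{proof}
After renorming $Y$, we may assume that $\|V\|\leq1$.

(a) Choose $\varepsilon>0$ with $\varepsilon\|D\|^2\leq1$. The formula
$$|x|^2=\|Qx\|^2+\varepsilon\|x-DV^*Qx\|^2$$
defines an equivalent Hilbert norm on $X$. We have $Rx-DV^*QRx=D(\id-V^*V)Qx$, and $\|(\id-V^*V)w\|^2\leq\|w\|^2-\|Vw\|^2$ for every $w\in Y$. Hence $|Rx|^2\leq\|Qx\|^2\leq|x|^2$.

(b) Let $W=\sum_{n\geq0}(V^*)^nDR^n$, so that $W=D+V^*WR$. In the coordinates $(x,w)$, where $w=z+V^*Wx$, the operator becomes
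$$(x,w)\mapsto\big(Rx,\ Vw+(\id-VV^*)Wx\big).$$
Since $VV^*+(\id-VV^*)^2\leq\id$, the squared norm of the second component is at most $\|w\|^2+\|Wx\|^2$. The operator is therefore a contraction for the norm $(m\|x\|^2+\|w\|^2)^{1/2}$ whenever $m(1-\|R\|^2)>\|W\|^2$.
\end{proof}

\end{document}
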